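# Complete ε-Subdifferentials and Their Portions: Sharp Oracle Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

A convex function is to be minimized over a known compact convex set by means of ε-subdifferentials and line searches. We determine, up to constant factors, how many calls this requires when the dimension is unrestricted. In Euclidean space, with Lipschitz constant and radius 1, accuracy $\varepsilon$ costs $\varepsilon^{-2/5}$ calls for the complete ε-subdifferential. For a maximum of affine functions of which only the ε-binding ones are reported, it costs $(\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}$ calls. The first result extends to Hölder smoothness classes on $\ell_q$ balls, $2\leqslant q<\infty$. If first-order methods have optimal error $N^{-p}$ on such a class, complete ε-subdifferentials give no gain in order before about $\varepsilon^{-1/(p+2)}$ calls, and give an exact minimizer after a constant multiple of that number. The lower bounds include randomized methods.

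## 1. INTRODUCTION

There are two classical ways to enlarge the subdifferential so that a descent method does not jam. Bertsekas and Mitter [3] use the complete ε-subdifferential. Dem'yanov and Malozemov [6] and Sreedharan [15] treat a maximum of differentiable functions and use only the portion generated by the gradients of the ε-binding maximands. Sreedharan points out that the complete set depends on non-local information and is hard to compute, and he proves that the portion suffices for convergence. This leaves open what the non-local information is worth. We answer by finding the best possible order of complexity for each kind of method.

Consider a maximum of affine functions with Lipschitz constant 1 on a Euclidean unit ball of unrestricted dimension. The worst-case number of calls needed for accuracy $\varepsilon$ has the following order.

| Information obtained at a point | Number of calls | Source |
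|---|---|---|
| one subgradient | $\varepsilon^{-2}$ | [13] |
| the ε-binding maximands | $(\varepsilon^{-1}\log\varepsilon^{-1})^{2/3}$ | Theorems 8.2, 8.3 |
| the complete $\eta$-subdifferentials, $\eta\leqslant\varepsilon$ | $\varepsilon^{-2/5}$ | Theorems 6.5, 7.4 |

In the last two rows exact line searches are allowed and count as calls. The last row holds for all Lipschitz convex functions, and it is one case of a general law. On the Hölder classes in $\ell_q$, $2\leqslant q<\infty$, complete ε-subdifferentials replace the first-order complexity $\varepsilon^{-1/p}$ by $\varepsilon^{-1/(p+2)}$. For Lipschitz gradients in Euclidean space this is $\varepsilon^{-1/4}$.

The classical analysis of ε-descent [3; 9, Chap. XIII] gives $O(1/\varepsilon)$ steps. We show that this is attained in the plane when the line search is exact. With a shorter step, the same directions give $O(\varepsilon^{-1/2})$ steps for Lipschitz functions in every norm and every dimension. A suitable starting point then gives the optimal orders above.

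The closest modern work is that of Carmon et al. [5]. They show that an oracle for minimization over balls of radius $\rho$ has complexity $\rho^{-2/3}$, up to logarithmic factors. For a maximum of affine functions, both enlargements determine the function on a ball of radius $\varepsilon/2$. The exponent $2/3$ in the second row therefore comes from their work, and our contribution there is the exact logarithmic factor. Their result also gives the best earlier bound that we know for the third row. The exponent $2/5$ shows that the complete ε-subdifferential is polynomially stronger than knowledge of the function on such a ball.

Several ideas are borrowed. A square root improvement over a method with constant decrease per step was obtained for self-concordant functions by Dvurechensky and Nesterov [7], using path following. Our starting procedure combines the optimal first-order methods of [12] with recursive regularization, as in [1]. The lower bounds use the function of Nemirovsky and Yudin [13], random hiding as in [11], and local smoothing as in [8]. These three devices do not suffice, because a single complete ε-subdifferential reveals every piece of that function. The new ingredient is a sum of nested terms, each of which hides the later ones (Lemma 7.2).

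Only calls are counted, and the feasible set is known. We make no claim that complete ε-subdifferentials are cheap to compute. For fixed $q$, the lower bounds use dimension polynomial in the number of calls for deterministic methods. For randomized methods with $N$ calls they use dimension $\exp(O(N\log N))$.

## 2. PROBLEM

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $B(a,R)$ denote its closed balls. We are given a compact convex set $X$, a point $a\in X$, and $R>0$ with $X\subset B(a,R)$. For an unknown convex function $h:\mathbb R^d\to\mathbb R$ the problem is

$$x\in X,\qquad h(x)\quad(\min). \tag{P}$$

Fix $\varepsilon>0$. There are three kinds of calls.

A *complete call* at $x\in X$ returns $h(x)$ and the sets $\partial_\eta h(x)$, $0\leqslant\eta\leqslant\varepsilon$.

A *partial call* at $x\in X$ applies when $h=\max_{1\leqslant j\leqslant r}h_j$ with each $h_j$ convex and differentiable. It returns $j$, $h_j(x)$ and $\nabla h_j(x)$ for every $j$ in

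$$J_\varepsilon(x)=\{j\mid h_j(x)\geqslant h(x)-\varepsilon\}.$$

In the notation of [15], $h_j=f+v_j$.

A *line search* returns the restriction of $h$ to a chosen segment of $X$.

A *complete method* makes complete calls and line searches. A *partial method* makes partial calls and line searches. Each call may depend on all earlier answers and, for a randomized method, on a random seed. The method ends by returning some $x\in X$, whose *error* is $h(x)-\min_Xh$. Methods that reduce their tolerance as they proceed are included. An upper limit on the tolerance is necessary, since the sets $\partial_\eta h(x)$ for all $\eta\geqslant0$, together with $h(x)$, determine $h$.

For $0\leqslant\nu\leqslant1$ and $L>0$, let $\mathcal H(\nu,L)$ be the class of convex $h$ such that

$$h(y)\leqslant h(x)+g(y-x)+L\|y-x\|^{1+\nu},\qquad\forall x,y\in\mathbb R^d,\ g\in\partial h(x). \tag{2.1}$$

The class $\mathcal H(0,2G)$ contains every convex function with Lipschitz constant $G$. Whenever these classes are used, the norm is that of $\ell_q$, $2\leqslant q<\infty$, the parameters are known to the method, and

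$$V=LR^{1+\nu},\qquad p=\nu+\frac{1+\nu}{q}. \tag{2.2}$$

Thus $0<p\leqslant2$. In high dimension the optimal error of first-order methods after $N$ calls has order $VN^{-p}$ [8, 12, 13].

## 3. NOTATION

Inner products are written by juxtaposition, $|\cdot|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. Let $\chi$ be the indicator function of $X$, and put $F=h+\chi$. For a closed proper convex function $f$ with conjugate $f^*$, and a point $x$ where $f$ is finite, set

$$e_f(x,s)=f(x)+f^*(s)-sx\geqslant0,\qquad \partial_\eta f(x)=\{s\mid e_f(x,s)\leqslant\eta\}. \tag{3.1}$$

Equivalently, $s\in\partial_\eta f(x)$ iff the affine function $y\mapsto f(x)-\eta+s(y-x)$ is a minorant of $f$.

We use two standard formulas [14, Sect. 23; 9, Chap. XI]. For $x\in X$,

$$\sup\{su\mid s\in\partial_\varepsilon F(x)\}=\inf_{t>0}\frac{F(x+tu)-F(x)+\varepsilon}{t}, \tag{3.2}$$

$$\partial_\eta F(x)=\bigcup_{0\leqslant\eta'\leqslant\eta}\bigl(\partial_{\eta'}h(x)+\partial_{\eta-\eta'}\chi(x)\bigr). \tag{3.3}$$

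By (3.3), a complete call determines $\partial_\eta F(x)$ for $0\leqslant\eta\leqslant\varepsilon$.

We also use the uniform convexity and smoothness of $\ell_q$, $2\leqslant q<\infty$ (see [2]). With $\omega(x)=\|x\|^q$ and $\varphi(x)=\frac12\|x\|^2$, there is $\kappa>0$ depending only on $q$ such that

$$\omega(y)\geqslant\omega(x)+\nabla\omega(x)(y-x)+\kappa\|y-x\|^q, \tag{3.4}$$

$$\varphi(y)\leqslant\varphi(x)+\nabla\varphi(x)(y-x)+(q-1)\varphi(y-x). \tag{3.5}$$

We put $c_0=4(1+1/\kappa)$.

## 4. ALGORITHM

The first algorithm applies to any norm.

**4.1. Algorithm.**

*Step 1.* Take $x_0\in X$ and $k=0$.

*Step 2.* Make a complete call at $x_k$. If $0\in\partial_\varepsilon F(x_k)$, STOP.

*Step 3.* Choose $u_k$ to minimize $\sup\{su\mid s\in\partial_\varepsilon F(x_k)\}$ over $\|u\|=1$.

*Step 4.* By a line search, choose $t_k$ to maximize

$$\frac{F(x_k)-F(x_k+tu_k)-\varepsilon}{t},\qquad t>0.$$

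Denote the maximum by $\sigma_k$.

*Step 5.* Put $x_{k+1}=x_k+t_ku_k$, replace $k$ by $k+1$, and GO TO Step 2.

**4.2.** We call the passage from $x_k$ to $x_{k+1}$ a *move*. In the Euclidean norm $u_k=-s/|s|$, where $s$ is the shortest vector of $\partial_\varepsilon F(x_k)$. This is the direction of [3]. The move ends where a tangent drawn from $(x_k,F(x_k)-\varepsilon)$ touches the graph.

**4.3.** The step length matters. Let $X$ be the Euclidean unit disc, let $\varepsilon\leqslant1/16$, and let

$$h(\xi,\zeta)=-\xi+\max\{|\zeta|,\,3|\zeta|-4\varepsilon\}.$$

At $x=(\xi,2\varepsilon)$, with $0\leqslant\xi\leqslant\frac12-8\varepsilon$, we have $\partial_\varepsilon h(x)=\{-1\}\times[\frac12,3]$. Its shortest vector is $(-1,\frac12)$. Along the ray $x+t(1,-\frac12)$ the slopes of $h$ are $-\frac32,-\frac12,\frac12$, with breaks at $t=4\varepsilon$ and $t=8\varepsilon$. The quotient $(h(x)-h(y)-\varepsilon)/|y-x|$ is maximized over the plane only at the first break. That point lies in $X$, so the constraint does not affect Step 3.

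Exact minimization along the ray leads to the second break, $(\xi+8\varepsilon,-2\varepsilon)$, where the situation repeats by symmetry. Started at $(0,2\varepsilon)$, ε-descent with exact line minimization therefore makes at least $\lfloor1/(16\varepsilon)\rfloor$ moves.

The second algorithm is for $h\in\mathcal H(\nu,L)$ and $0<\varepsilon\leqslant V$. It prepares a starting point for the first.

**4.4. Algorithm.**

*Step 1.* Put $n=\lceil(V/\varepsilon)^{1/(p+2)}\rceil$ and $\Delta=c_0Vn^{-p}$. Let $K$ be the least non-negative integer with $4^{-K}\Delta\leqslant\varepsilon$. Put $a_0=a$, $F_0=F$ and $k=0$.

*Step 2.* Apply the method of Lemma 5.2, with $\lceil2^{-k}n\rceil$ calls, to $F_k$ on $Y_k=X\cap B(a_k,16^{-k}R)$. Denote the result by $a_{k+1}$.

*Step 3.* If $k=K$, run Algorithm 4.1 from $x_0=a_{K+1}$ and STOP.

*Step 4.* Put

$$F_{k+1}(x)=F_k(x)+4^{k+2}(\Delta/R)\,\|x-a_{k+1}\|.$$

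Replace $k$ by $k+1$ and GO TO Step 2.

## 5. FEASIBILITY OF THE ALGORITHMS

**5.1. LEMMA.** *If Algorithm 4.1 stops at $x_k$, then $x_k$ has error at most $\varepsilon$. Otherwise Steps 3 and 4 can be carried out, $x_{k+1}\in X$, $\sigma_k>0$, and*

$$F(x_k)-F(y)\leqslant\varepsilon+\sigma_k\|y-x_k\|,\qquad\forall y\in X, \tag{5.1.1}$$

$$D_k:=F(x_k)-F(x_{k+1})=\varepsilon+\sigma_kt_k. \tag{5.1.2}$$

*Proof.* We have $0\in\partial_\varepsilon F(x_k)$ iff the error of $x_k$ is at most $\varepsilon$. Suppose this fails. The function

$$Q(y)=\frac{F(x_k)-F(y)-\varepsilon}{\|y-x_k\|}$$

is continuous on $X\setminus\{x_k\}$, negative near $x_k$, and positive somewhere. Hence it attains a positive maximum $\sigma$. By (3.2), the minimum in Step 3 equals $-\sigma$ and is attained. For any minimizing $u_k$, (3.2) shows that the supremum of $Q$ along the corresponding ray is $\sigma$. By compactness it is attained in $X$. Thus $\sigma_k=\sigma$, which gives both formulas. ∎

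The next lemma is essentially due to Nemirovskii and Nesterov [12]. We include a proof because we need a known convex term added to $h$.

**5.2. LEMMA.** *Let $h\in\mathcal H(\nu,L)$ and let $\psi$ be a known finite convex function. Let $Y\subset X$ be a known compact convex set with $b\in Y\subset B(b,\rho)$. From $n$ values and subgradients of $h$ at points of $Y$ one can find $y\in Y$ with*

$$(h+\psi)(y)-\min_Y(h+\psi)\leqslant c_0L\rho^{1+\nu}n^{-p}.$$

*Proof.* Put $E=h+\psi$, $A_k=k(k+1)/2$, $\theta_k=k/A_k$, and

$$\tau=\rho n^{-1/q},\qquad\mu=2Ln^{1-\nu}\tau^{1+\nu-q}/\kappa.$$

Let $y_0=z_0=b$ and $\Phi_0(z)=\mu\|z-b\|^q$. For $k=1,\dots,n$, take $g_k\in\partial h(w_k)$ at $w_k=(1-\theta_k)y_{k-1}+\theta_kz_{k-1}$, and put

$$l_k(z)=h(w_k)+g_k(z-w_k)+\psi(z),\qquad\Phi_k=\Phi_{k-1}+k\,l_k.$$

Let $z_k$ minimize $\Phi_k$ on $Y$. Put $y_k=(1-\theta_k)y_{k-1}+\theta_kz_k$ and $\tau_k=\|z_k-z_{k-1}\|$.

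The function $l_k$ is a convex minorant of $E$. Also $\|y_k-w_k\|=\theta_k\tau_k$ and $A_k\theta_k^{1+\nu}\leqslant2n^{1-\nu}$. So (2.1) gives

$$A_kE(y_k)\leqslant A_{k-1}E(y_{k-1})+k\,l_k(z_k)+2Ln^{1-\nu}\tau_k^{1+\nu}.$$

By (3.4) and the minimality of $z_{k-1}$,

$$k\,l_k(z_k)\leqslant\Phi_k(z_k)-\Phi_{k-1}(z_{k-1})-\mu\kappa\tau_k^q.$$

Since $1+\nu\leqslant q$, we have $\tau_k^{1+\nu}\leqslant\tau^{1+\nu}+\tau^{1+\nu-q}\tau_k^q$. Combining these inequalities and summing over $k$, we get

$$A_nE(y_n)\leqslant\Phi_n(z_n)+2Ln^{2-\nu}\tau^{1+\nu}\leqslant A_n\min_YE+\mu\rho^q+2Ln^{2-\nu}\tau^{1+\nu}.$$

Finally $\mu\rho^q=2Ln^{2-\nu}\tau^{1+\nu}/\kappa$ and $A_n\geqslant n^2/2$, so $y=y_n$ has the required property. ∎

**5.3. LEMMA.** *The point $x_0$ in Step 3 of Algorithm 4.4 satisfies*

$$F(x_0)-F(y)\leqslant2\cdot4^{-k}\Delta+6\cdot4^k(\Delta/R)\|y-x_0\|,\qquad\forall y\in X,\ 0\leqslant k\leqslant K. \tag{5.3.1}$$

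*Proof.* We show by induction that $Y_k$ contains the minimizers of $F_k$. This is clear for $Y_0=X$. If it holds for $k$, then Lemma 5.2 and $p\leqslant2$ give

$$F_k(a_{k+1})-\min F_k\leqslant16^{-k}2^{kp}\Delta\leqslant4^{-k}\Delta. \tag{5.3.2}$$

For $k<K$ it follows that

$$\min F_{k+1}\leqslant F_{k+1}(a_{k+1})\leqslant\min F_k+4^{-k}\Delta. \tag{5.3.3}$$

A minimizer $y$ of $F_{k+1}$ therefore satisfies $4^{k+2}(\Delta/R)\|y-a_{k+1}\|\leqslant4^{-k}\Delta$. This says that $y\in Y_{k+1}$, and the induction is complete.

By (5.3.2) and (5.3.3),

$$F_k(x_0)\leqslant F_K(x_0)\leqslant\min F_k+\sum_{i=k}^K4^{-i}\Delta\leqslant F_k(y)+2\cdot4^{-k}\Delta.$$

On $X$ the function $F_k-F$ has Lipschitz constant at most $\sum_{i<k}4^{i+2}\Delta/R\leqslant6\cdot4^k\Delta/R$. This proves (5.3.1). ∎

**5.4. LEMMA.** *A complete call at a point $x$ of error less than $\varepsilon$ determines all minimizers of* (P).

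*Proof.* Since $X$ is compact, $e_F(x,\cdot)$ is finite and continuous. Its value at $0$ is the error of $x$. By (3.1) and (3.3), the call determines $e_F(x,s)$ wherever this is at most $\varepsilon$. Hence it determines $F^*$ near $0$. The set of minimizers is $\partial F^*(0)$. ∎

## 6. CONVERGENCE OF THE ALGORITHMS

Since $D_k>\varepsilon$, Algorithm 4.1 stops. The improvement on this classical observation is that a move with a small decrease must reduce $\sigma_k$ considerably.

**6.1. LEMMA.** *If moves $k$ and $k+1$ are both made, then*

$$\sigma_{k+1}\leqslant\sigma_k\,(1-\varepsilon/D_{k+1}).$$

*Proof.* Taking $y=x_{k+2}$ in (5.1.1) gives

$$D_k+D_{k+1}\leqslant\varepsilon+\sigma_k(t_k+t_{k+1}).$$

Subtracting (5.1.2), we get $D_{k+1}\leqslant\sigma_kt_{k+1}$. On the other hand $D_{k+1}-\varepsilon=\sigma_{k+1}t_{k+1}$. The lemma follows on division. ∎

**6.2. LEMMA.** *Suppose that $m\geqslant1$ consecutive moves lower $F$ by at most $E$ in total, and that their numbers $\sigma_k$ lie in an interval $[S/4,S]$. Then $m\leqslant3\sqrt{E/\varepsilon}$.*

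*Proof.* With sums taken over the last $m-1$ of these moves, Lemma 6.1 and Schwarz's inequality give

$$\ln4\geqslant\sum\varepsilon/D_k\geqslant(m-1)^2\varepsilon/E.$$

Since $E>\varepsilon$, we get $m\leqslant(1+\sqrt{\ln4})\sqrt{E/\varepsilon}$. ∎

**6.3. LEMMA.** *For $S>0$, at most $1+12\sqrt{SR/\varepsilon}$ moves have $\sigma_k\leqslant S$.*

*Proof.* By (5.1.1), the error of $x_k$ is at most $\varepsilon+2R\sigma_k$. A move with $2R\sigma_k\leqslant\varepsilon$ is therefore the last one.

Divide the other moves with $\sigma_k\leqslant S$ into groups according to $4^{-i-1}S<\sigma_k\leqslant4^{-i}S$, $i\geqslant0$. By Lemma 6.1, each group consists of consecutive moves. At the start of group $i$ the error is at most $4RS\,4^{-i}$. By Lemma 6.2, the group has at most $6\cdot2^{-i}\sqrt{SR/\varepsilon}$ members. Summing over $i$ finishes the proof. ∎

**6.4. THEOREM.** *Let the norm be arbitrary, and let the convex function $h$ have Lipschitz constant $G$ on $X$. Then Algorithm 4.1 stops at a point of error at most $\varepsilon$ after at most $1+12\sqrt{GR/\varepsilon}$ moves.*

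*Proof.* By (5.1.2), $\sigma_k\leqslant G$ for every move. Apply Lemma 6.3. ∎

For $0<\varepsilon\leqslant V$ and $0\leqslant\delta\leqslant V$ define

$$N(\varepsilon,\delta)=\min\bigl\{(V/\delta)^{1/p},\ (V/\varepsilon)^{1/(p+2)}\bigr\},$$

where the first term is infinite if $\delta=0$.

**6.5. THEOREM.** *Let $2\leqslant q<\infty$, $0\leqslant\nu\leqslant1$, $0<\varepsilon\leqslant V$ and $0\leqslant\delta\leqslant V$. There is a deterministic complete method which, in every dimension and for every $h\in\mathcal H(\nu,L)$, has error at most $\delta$ after at most $C\,N(\varepsilon,\delta)$ calls. The constant $C$ depends only on $q$. In particular, an exact minimizer is found in at most $C(V/\varepsilon)^{1/(p+2)}$ calls.*

*Proof.* For $\delta>0$, Lemma 5.2 gives error $\delta$ after $\lceil(c_0V/\delta)^{1/p}\rceil$ calls, and $1/p\leqslant q$. So it suffices to prove the last assertion.

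Consider Algorithm 4.4. The choice of $n$ gives $\Delta/\varepsilon\leqslant c_0n^2$. Hence $K=O(n)$, and finding $x_0$ takes at most $2n+K+1=O(n)$ calls.

Put $S_k=12\cdot4^k\Delta/R$ for $0\leqslant k\leqslant K$. The moves with $\sigma_i>S_k$ form an initial segment of all the moves. Let $y$ be the point where this segment ends, and let $E_k=F(x_0)-F(y)$. By (5.1.2) and the triangle inequality, $E_k\geqslant S_k\|y-x_0\|$. Then (5.3.1) gives $E_k\leqslant2\cdot4^{-k}\Delta+E_k/2$, that is,

$$E_k\leqslant4^{1-k}\Delta.$$

We can now count the moves.

- Since $E_K\leqslant4\varepsilon$, at most three moves have $\sigma_i>S_K$.
- For $k<K$, Lemma 6.2 shows that at most $6\cdot2^{-k}\sqrt{\Delta/\varepsilon}$ moves have $S_k<\sigma_i\leqslant S_{k+1}$.
- By Lemma 6.3, at most $1+12\sqrt{12\Delta/\varepsilon}$ moves have $\sigma_i\leqslant S_0$.

The total is $O(n)$, and each move uses two calls. Thus Algorithm 4.4 reaches error $\varepsilon$ in $O(n)$ calls. Run it with $\varepsilon/2$ in place of $\varepsilon$, and apply Lemma 5.4 at its final point. ∎

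## 7. OPTIMALITY OF THE ALGORITHMS

Until Theorem 7.4, $X$ is the unit ball of $\ell_q$, $2\leqslant q<\infty$. We write $x(j)$ for the coordinates of $x$, and $|x|_I=\max_{j\in I}|x(j)|$ for a set $I$ of indices. A *chain* of length $N$ is a sequence of non-empty index sets $I_1\supset\dots\supset I_N$ such that $j_t=\min I_t$ does not belong to $I_{t+1}$ for $t<N$. The indices $j_1,\dots,j_N$ are then distinct.

The first lemma applies to both complete and partial methods.

**7.1. LEMMA.** *Let $0<\gamma\leqslant1$. Suppose that to each chain there correspond objectives $h^1,\dots,h^N$ with these properties:*

(i) *$h^t$ depends only on $I_1,\dots,I_t$;*

(ii) *a call at a point, or on a segment, contained in $\{x\in X\mid |x|_{I_t}\leqslant\gamma\}$ has the same answer for $h^t$ and $h^N$.*

*Let $d\geqslant m^N$, where $m=\lceil8N\gamma^{-q}\rceil$. Then for every randomized method making fewer than $N$ calls there is a chain such that, on $h^N$, the output $x$ satisfies $|x|_{I_N}\leqslant\gamma$ with probability at least $\frac12$. For a deterministic method $d\geqslant3N\gamma^{-q}$ suffices.*

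*Proof.* We may assume that there are exactly $N-1$ calls, and we regard the output as an $N$th query. We run the method and construct the chain together. After the $t$th query is posed we choose $I_t$, and we answer the query for $h^t$. This is possible by (i).

Call an index *large* for a query if the corresponding coordinate of the query point, or of an end of the query segment, exceeds $\gamma$ in modulus. A query has at most $2\gamma^{-q}$ large indices. Suppose that, for every $t$, the set $I_t$ contains no index that is large for query $t$. By (ii), the constructed run is then the run of the method on $h^N$, and its output satisfies $|x|_{I_N}\leqslant\gamma$.

For a deterministic method, start from $I_0=\{1,\dots,d\}$. Obtain $I_t$ from $I_{t-1}$ by deleting the large indices and, if $t>1$, the index $j_{t-1}$. Fewer than $3N\gamma^{-q}$ indices are deleted in all, so the sets remain non-empty.

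For a randomized method, let $I_0=\{1,\dots,m^N\}$. Choose $I_t$ uniformly among the subsets of $I_{t-1}$ that have $m^{N-t}$ elements and, if $t>1$, omit $j_{t-1}$. Given the seed and the earlier sets, query $t$ is fixed, and each index lies in $I_t$ with probability at most $2/m$. So the supposition above fails with probability at most $4N\gamma^{-q}/m\leqslant\frac12$. The chain is independent of the seed, and averaging gives a fixed chain with the stated property. ∎

Now put

$$\gamma=\frac{1}{32}N^{-1-1/q},\qquad\varepsilon_0=\frac{\gamma}{2N}.$$

For a chain and $1\leqslant t\leqslant N$, define

$$H_t(x)=\max_{i\leqslant t}\bigl(x(j_i)-6i\gamma\bigr)+\frac1{2N}\sum_{i\leqslant t}\bigl(|x|_{I_i}-3\gamma\bigr)_+ .$$

These functions are convex and piecewise affine, they have Lipschitz constant $\frac32$, and $H_t\leqslant H_N$.

**7.2. LEMMA.** *If $|x|_{I_t}\leqslant2\gamma$, then $H_t(x)=H_N(x)$ and*

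$$\partial_\eta H_t(x)=\partial_\eta H_N(x),\qquad0\leqslant\eta\leqslant\varepsilon_0.$$

*Proof.* Let $U=\{y\mid|y|_{I_t}\leqslant3\gamma\}$. For $y\in U$ and $i>t$, the $i$th term of the sum vanishes, and

$$y(j_i)-6i\gamma\leqslant-3\gamma-6t\gamma\leqslant y(j_t)-6t\gamma.$$

Hence $H_t=H_N$ on $U$. Since $H_t\leqslant H_N$, it follows that $\partial_\eta H_t(x)\subset\partial_\eta H_N(x)$.

For the converse, let $l$ be an affine minorant of $H_N$ with $l(x)\geqslant H_N(x)-\varepsilon_0$. We must show that $l(y)\leqslant H_t(y)$ for every $y$. This is clear for $y\in U$.

Let $y\notin U$. The open segment from $x$ to $y$ contains a point $z$ with $|z|_{I_t}=3\gamma$. Write $y=z+\lambda(z-x)$, where $\lambda>0$. The function

$$W=H_t-l-\frac1{2N}\bigl(|\cdot|_{I_t}-3\gamma\bigr)_+$$

is convex, because the last term cancels a summand of $H_t$. We have $W(x)\leqslant\varepsilon_0$ and $W(z)\geqslant0$. By convexity,

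$$W(y)\geqslant W(z)+\lambda\bigl(W(z)-W(x)\bigr)\geqslant-\lambda\varepsilon_0,$$

$$|y|_{I_t}-3\gamma\geqslant\lambda\bigl(|z|_{I_t}-|x|_{I_t}\bigr)\geqslant\lambda\gamma.$$

Therefore $H_t(y)-l(y)\geqslant-\lambda\varepsilon_0+\lambda\gamma/(2N)=0$. ∎

To treat $\nu>0$, put $\phi=(3/\gamma)\varphi$ and

$$\widetilde H_t(x)=\min_y\{H_t(y)+\phi(x-y)\}. \tag{7.2.1}$$

**7.3. LEMMA.** *Let $h^t=\widetilde H_t$. If $\nu=0$, we may instead take $h^t=H_t$. Then:*

(a) *conditions* (i) *and* (ii) *of Lemma 7.1 hold for complete methods with $\varepsilon\leqslant\varepsilon_0$;*

(b) *$h^N\in\mathcal H(\nu,L_0)$, where $L_0=3(q/\gamma)^\nu$;*

(c) *every $x\in X$ with $|x|_{I_N}\leqslant\gamma$ has error at least $8N\gamma$ for $h^N$.*

*Proof.* Comparison with $y=x$ shows that a minimizer $y$ in (7.2.1) satisfies $\phi(x-y)\leqslant\frac32\|x-y\|$. Hence $\|x-y\|\leqslant\gamma$.

(a) Condition (i) is clear, and for $H_t$ condition (ii) is Lemma 7.2. For the smoothed functions, let $|x|_{I_t}\leqslant\gamma$. The minimizations defining $\widetilde H_t(x)$ and $\widetilde H_N(x)$ both take place where $|y|_{I_t}\leqslant2\gamma$. By Lemma 7.2 they have the same value and a common minimizer $y$. This settles values and line searches. Since $\widetilde H_i^*=H_i^*+\phi^*$,

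$$e_{\widetilde H_i}(x,s)=e_{H_i}(y,s)+e_\phi(x-y,s),\qquad i=t,N.$$

The last term is non-negative. By Lemma 7.2, $e_{H_t}(y,s)=e_{H_N}(y,s)$ whenever either is at most $\varepsilon_0$. So the $\eta$-subdifferentials of $\widetilde H_t$ and $\widetilde H_N$ at $x$ agree for $\eta\leqslant\varepsilon_0$.

(b) In both cases $h^N$ is convex with Lipschitz constant $\frac32$. Thus, for $g\in\partial h^N(x)$, the remainder $h^N(z)-h^N(x)-g(z-x)$ is at most $3\|z-x\|$. This proves (b) for $\nu=0$.

Let $y$ be the minimizer defining $\widetilde H_N(x)$, and put $g=\nabla\phi(x-y)$. By (3.5),

$$\widetilde H_N(z)\leqslant H_N(y)+\phi(z-y)\leqslant\widetilde H_N(x)+g(z-x)+(3q/\gamma)\|z-x\|^2.$$

It follows that $\partial\widetilde H_N(x)=\{g\}$. Now use $\min\{3\tau,3q\tau^2/\gamma\}\leqslant L_0\tau^{1+\nu}$.

(c) Let $x^*$ have coordinates $-N^{-1/q}=-32N\gamma$ at $j_1,\dots,j_N$, and zero elsewhere. Then $x^*\in X$ and

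$$h^N(x^*)\leqslant H_N(x^*)\leqslant-32N\gamma+16N\gamma=-16N\gamma.$$

If $|x|_{I_N}\leqslant\gamma$, there is $y$ with $\|y-x\|\leqslant\gamma$ such that

$$h^N(x)\geqslant H_N(y)\geqslant y(j_N)-6N\gamma\geqslant-8N\gamma.\qquad∎$$

**7.4. THEOREM.** *Let $2\leqslant q<\infty$ and $0\leqslant\nu\leqslant1$, and put $c_1=32^{-1-\nu}/(6q^\nu)$. Let $N\geqslant1$ be an integer with*

$$\varepsilon\leqslant c_1VN^{-p-2}.$$

*Let $X$ be the ball of radius $R$ in $\ell_q$, in a dimension that is sufficiently large in terms of $N$ and $q$. Then for every randomized complete method making fewer than $N$ calls there is $h\in\mathcal H(\nu,L)$ on which, with probability at least $\frac12$, the error is at least*

$$16c_1VN^{-p}.$$

*For deterministic methods, $d\geqslant3\cdot32^qN^{q+2}$ suffices. If $\nu=0$, then $h$ can be taken piecewise affine with Lipschitz constant $L/2$.*

*Proof.* Take $X=B(0,R)$ and $h(x)=(V/L_0)\,h^N(x/R)$. By Lemma 7.3(b), $h\in\mathcal H(\nu,L)$. The rescaling multiplies both tolerances and errors by $V/L_0$. Since $\gamma^{1+\nu}=32^{-1-\nu}N^{-p-1}$,

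$$(V/L_0)\,\varepsilon_0=c_1VN^{-p-2},\qquad(V/L_0)\,8N\gamma=16c_1VN^{-p}.$$

The theorem now follows from Lemmas 7.1 and 7.3. ∎

**7.5.** Theorems 6.5 and 7.4 show that, for $\varepsilon/V$ and $\delta/V$ sufficiently small, the complexity of complete methods in unrestricted dimension has exactly the order $N(\varepsilon,\delta)$. For $q=2$, $\nu=0$ and Lipschitz constant $G$, this order is

$$\min\bigl\{(GR/\delta)^2,\ (GR/\varepsilon)^{2/5}\bigr\}.$$

Theorem 6.4 is also sharp, as a statement about all norms. Indeed, take $\nu=0$, $L=2G$ and $q=\max\{2,\ln N\}$ in Theorem 7.4. Then $c_1=1/192$ and $N^{-p}\geqslant1/e$. For $\varepsilon=GR/(96eN^2)$, fewer than $N$ calls therefore cannot ensure error $\varepsilon$.

## 8. PORTIONS OF THE ε-SUBDIFFERENTIAL

In this section the norm is Euclidean and $h=\max_jh_j$. We assume that on $X$ each $h_j$ has Lipschitz constant $G$ and each $\nabla h_j$ has Lipschitz constant $M\geqslant0$. For $0<\varepsilon\leqslant GR$ put $\Lambda=\ln(3GR/\varepsilon)$ and

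$$\theta=\min\left\{1,\ \Bigl(\frac{\Lambda\varepsilon^2}{G^2R^2}\Bigr)^{1/3},\ \Bigl(\frac{\Lambda\varepsilon}{MR^2}\Bigr)^{1/2}\right\},\qquad\rho=\min\left\{\frac{\varepsilon}{2G},\ \Bigl(\frac{\theta\varepsilon}{M}\Bigr)^{1/2}\right\}.$$

Terms containing $M$ are omitted if $M=0$. The following algorithm is a variant of the accelerated schemes of [5, 10]. The truncation in Step 4 is in the spirit of [4].

**8.1. Algorithm.**

*Step 1.* Put $y=z=a$ and $A=R/G$.

*Step 2.* Make a partial call at $x=(1-\theta)y+\theta z$, and form

$$l(u)=\max_{j\in J_\varepsilon(x)}\{h_j(x)+\nabla h_j(x)(u-x)\}.$$

*Step 3.* Find a minimizer $w$ of $l$ on $X\cap B(x,\rho)$, and $g\in\partial(l+\chi)(w)$ with $g(w-x)=-\rho|g|$. Obtain $h(w)$ by a second call.

*Step 4.* Put $\alpha=\min\{\theta A,\ \rho/(\theta|g|)\}$, with $\alpha=\theta A$ if $g=0$. Let $y'$ be whichever of $y,w$ has the smaller value of $h$. Let $z'$ be the projection of $z-\alpha g$ on $X$, and let $A'=A+\alpha$.

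*Step 5.* Replace $y,z,A$ by $y',z',A'$. If more than $17\Lambda/\theta$ cycles have been completed, return $y$ and STOP. Otherwise GO TO Step 2.

The vector $g$ exists because $X$ meets the interior of $B(x,\rho)$. The optimality condition at $w$ then gives $g\in\partial(l+\chi)(w)$ with $-g$ in the normal cone of the ball at $w$.

**8.2. THEOREM.** *Under the assumptions of this section, Algorithm 8.1 returns a point of error at most $\varepsilon$. The number of calls is at most an absolute constant times*

$$(\Lambda GR/\varepsilon)^{2/3}+(\Lambda MR^2/\varepsilon)^{1/2}.$$

*Proof.* The bound on the number of calls follows from the choice of $\theta$ and from $\Lambda\leqslant3GR/\varepsilon$.

Let $x^*$ solve (P), and put $E(u)=h(u)-h(x^*)-\varepsilon/2$. If $j\notin J_\varepsilon(x)$, then

$$h_j(w)<h(x)-\varepsilon+G\rho\leqslant h(x)-G\rho\leqslant h(w).$$

So the maximum defining $h(w)$ is attained in $J_\varepsilon(x)$, and $h(w)\leqslant l(w)+M\rho^2/2\leqslant l(w)+\theta\varepsilon/2$.

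Apply the subgradient inequality for $g$ at $u=(1-\theta)y+\theta x^*$. Since $l\leqslant h$ and $w-u=(w-x)+\theta(z-x^*)$, we get

$$E(y')\leqslant E(w)\leqslant(1-\theta)E(y)-\rho|g|+\theta g(z-x^*).$$

Subtract $(1-\theta)E(y')$ and multiply by $\alpha/\theta$. As $\alpha/\theta\leqslant A$ and $E(y')\leqslant E(y)$, this yields

$$A'E(y')-AE(y)\leqslant\alpha g(z-x^*)-\alpha\rho|g|/\theta.$$

Also

$$\tfrac12|z'-x^*|^2-\tfrac12|z-x^*|^2\leqslant-\alpha g(z-x^*)+\tfrac12\alpha^2|g|^2.$$

Because $\alpha|g|\leqslant\rho/\theta$, the quantity $\Psi=AE(y)+\frac12|z-x^*|^2$ decreases in each cycle by at least $\alpha\rho|g|/(2\theta)$. Initially $\Psi\leqslant3R^2/2$.

Suppose the returned point has error greater than $\varepsilon$. Then at the end $\Psi>A\varepsilon/2$, so $A<3R^2/\varepsilon$. Each cycle with $\alpha=\theta A$ multiplies $A$ by $1+\theta$, so there are at most $2\Lambda/\theta$ such cycles. Every other cycle lowers $\Psi$ by at least $\rho^2/(2\theta^2)$. The number of these is at most

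$$3R^2\theta^2/\rho^2\leqslant12\theta^2G^2R^2/\varepsilon^2+3\theta MR^2/\varepsilon\leqslant15\Lambda/\theta.$$

The total is at most $17\Lambda/\theta$, contrary to Step 5. ∎

**8.3. THEOREM.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\leqslant cGR$, and let $X$ be a Euclidean ball of radius $R$ in sufficiently high dimension. For every randomized partial method making at most $c(\Lambda GR/\varepsilon)^{2/3}$ calls, there is a maximum of affine functions, each with Lipschitz constant $G$, on which the error exceeds $\varepsilon$ with probability at least $\frac12$.*

*Proof.* By scaling, take $G=2$ and $R=1$. For $n\geqslant2$ put $K=1+\lfloor\log_8(n/2)\rfloor$, and choose the largest $n$ for which $64n^3K\varepsilon^2\leqslant1$. For small $\varepsilon$, the number $K$ has order $\Lambda$, and $N=nK$ has order $(\Lambda/\varepsilon)^{2/3}$.

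Given a chain of length $N$, write $\xi_t=x(j_t)$. For $t=kn+i$, where $0\leqslant k<K$ and $1\leqslant i\leqslant n$, define

$$h_t(x)=8^{-k}(\xi_{kn+1}+8n\varepsilon)+\xi_t-\xi_{kn+1}-4(i-1)\varepsilon.$$

We call $k$ the block of $t$. These affine functions have Lipschitz constant at most 2. Put $h^t=\max_{s\leqslant t}h_s$.

Suppose $|x|_{I_t}\leqslant\varepsilon$, and write $\beta=8^{-k}$, so that $\beta n\geqslant2$. Then

$$h^t(x)\geqslant(1-\beta)h_{kn+1}(x)+\beta h_t(x)=\beta\bigl(\xi_t+8n\varepsilon-4(i-1)\varepsilon\bigr)\geqslant4\beta n\varepsilon. \tag{8.3.1}$$

If $s>t$ lies in the same block as $t$, then

$$h_s(x)-h_t(x)=\xi_s-\xi_t-4(s-t)\varepsilon\leqslant-2\varepsilon.$$

If $s$ lies in a later block, then by (8.3.1)

$$h_s(x)\leqslant\beta n\varepsilon+2\varepsilon\leqslant h^t(x)-4\varepsilon.$$

Thus no maximand with $s>t$ is ε-binding at $x$. Lemma 7.1 therefore applies, with $q=2$ and $\gamma=\varepsilon$.

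For a suitable chain, the output $x$ of a method making fewer than $N$ calls satisfies $|x|_{I_N}\leqslant\varepsilon$ with probability at least $\frac12$. In that event $h^N(x)\geqslant8\varepsilon$ by (8.3.1). On the other hand, the point with every $\xi_t=-8n\varepsilon$ and all other coordinates zero lies in $X$, by the choice of $n$, and $h^N\leqslant0$ there. ∎

**8.4.** For fixed $G$, $R$ and $M$, Theorems 8.2 and 8.3 agree in order as $\varepsilon\to0$. If the maximands are only assumed differentiable and Lipschitz, the loss from using portions is greater. Take the differentiable function $\widetilde H_N$, with $q=2$, as the only maximand. A partial call then returns just its value and gradient, whatever $\varepsilon$ may be. By Lemmas 7.1 and 7.3, fewer than $N$ calls leave an error of order $N^{-1/2}$. So partial methods need order $\varepsilon^{-2}$ calls on this class, while order $\varepsilon^{-2/5}$ still suffices for complete methods.
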